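# A Short Proof of the Steering Guarantee for No-Regret Agents in MFGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Widmer, Huang and He (2025) showed that a mediator who knows neither the transitions nor the intrinsic rewards of a Mean-Field Game (MFG) can steer no-adaptive-regret agents with sub-linear steering gap and sub-linear excess cost. We give a short, self-contained proof of this theorem for the same algorithm. We treat the population density as an approximate solution of the linear system that defines the mediator's optimistic plan. One part of the residual is paid for by the agents' regret, and the other is the transition error. A single summation lemma then controls both the transition error and the reward uncertainty. The argument also lowers the horizon factor in the transition term from $H^3$ to $H^2$.

## 1 INTRODUCTION

Mean-Field Games (Huang et al., 2006; Lasry and Lions, 2007) describe large populations of interchangeable agents. Since self-interested learning can end in a poor collective outcome, the *steering problem* (Zhang et al., 2024) introduces a mediator who pays the agents to behave differently.

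Widmer, Huang and He (2025), abbreviated WHH below, solved this problem for unknown MFGs with density-independent transitions. Their main result is their Theorem 6.1. Its proof represents the population by one policy, transports that policy to the estimated model, compares it there with the target policy, and changes measure back. Transition errors and reward errors are then summed by separate arguments. Altogether it uses thirteen lemmas and five outside results. This suggests the question:

> *Can the population be compared with the optimistic plan directly, with one argument for both kinds of model error?*

**Main contributions.** We answer this question affirmatively.

- Firstly, in Sec. 4, we bound the distance from the population to the plan by one recursion (Lemma 4.1). This removes the population policy, the characterization of feasible densities, the intermediate density and the change of measure.
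- Secondly, we show that large transition errors and large reward widths obey the same kind of counting bound. One lemma therefore sums both (Lemmas B.2 and B.3).
- Thirdly, in Sec. 5, we obtain the main theorem of WHH with a smaller transition term. The only outside results used are Ville's inequality and Hoeffding's lemma. In particular, the confidence sets and the eluder bound are justified here.

### 1.1 Closely Related Work

**Steering.** Zhang et al. (2024) and Yorulmaz and Başar (2026) steer no-regret players in normal-form and extensive-form games, and Huang et al. (2024) steer Markovian learners. The only earlier proof we know of the theorem studied here is that of WHH. The setting, the algorithm, Lemma 4.2 and the use of pessimism in (9)–(10) are theirs. We reprove what we need.

**Residual Bounds.** Lemma 4.1 belongs to the family of simulation lemmas (Kearns and Singh, 2002; Rosenberg and Mansour, 2019). Abbasi-Yadkori et al. (2014, Lemma 2) bound the error of an occupancy measure by its constraint violation, and Peng (2026, Lemma G.6) gives a discounted bound of this type. Our observation is that the steering reward of WHH already controls the policy part of this residual under the true population density.

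**Optimistic Exploration.** The doubling rule and the count of its switches come from Jaksch et al. (2010). Sorting samples into independent lists is the idea of Russo and Van Roy (2013), adapted to episodes by Osband and Van Roy (2014). Greedy forms of it appear in Wang et al. (2020) and Arora (2026), and Liu et al. (2022) integrate such counts over the threshold. Lemma B.1 reproves bounds of Weissman et al. (2003) and of Russo and Van Roy (2013), the latter through the offset inequality of Liang et al. (2015). We claim no novelty for these tools individually.

## 2 PRELIMINARIES

**Mean-Field Games.** There are $N$ agents, $S$ states, $A$ actions, a horizon $H$ and an initial state distribution $\rho$. A *density* $\mu=(\mu_h)_{h\in[H]}\in\mathbb R^{HSA}$ consists of $H$ distributions on state-action pairs, so $\langle\mathbf 1,\mu\rangle=H$. We write $\mu_h(s):=\sum_a\mu_h(s,a)$. The *flow equations* of a transition kernel $P=(P_h)_{h<H}$ are

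$$\mu_1(s)=\rho(s),\qquad \mu_{h+1}(s')=\sum_{s,a}\mu_h(s,a)P_h(s'|s,a).\tag{1}$$

For a Markov policy $\pi$, define the matrix $W^\pi$ by $(W^\pi\mu)_h(s,a):=\pi_h(a|s)\mu_h(s)$. The state-action density $\mu^\pi_P$ of $\pi$ under $P$ is the unique solution of (1) with $\mu=W^\pi\mu$.

The true kernel $P^*$ and the intrinsic reward $r^*_h(s,a,\mu_h)$ are unknown. A reward function $r$ is a function of the point $x=(h,s,a,\mu_h)$, and $r(\mu)\in\mathbb R^{HSA}$ is its vector of values at $\mu$.

**Reward Function Approximation and Eluder Dimension.**

**Assumption A.** The mediator knows a class $\mathcal R$ of $[0,r_{\max}]$-valued reward functions that contains $r^*$.

**Definition 2.1** (Russo and Van Roy, 2013). A sequence $x_1,\dots,x_\ell$ is *$u$-independent* if for every $i$ there are $f,f'\in\mathcal R$ whose difference $g$ satisfies $\sum_{j<i}g(x_j)^2\le u^2$ and $|g(x_i)|>u$. The eluder dimension $\dim_E(\mathcal R,\varepsilon)$ is the greatest length of a sequence that is $u$-independent for some $u\ge\varepsilon$.

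**Probabilistic Tools.** We use two textbook facts.

- *Ville's inequality* (Ville, 1939). If $(Z_i)$ is adapted to $(\mathcal F_i)$ and $\mathbb E[\exp Z_i\mid\mathcal F_{i-1}]\le1$, then $\Pr(\exists n:\sum_{i\le n}Z_i>y)\le\exp(-y)$.
- *Hoeffding's lemma* (Hoeffding, 1963). If $V\in[-1,1]$, then $\mathbb E\exp(\lambda(V-\mathbb EV))\le\exp(\lambda^2/2)$ for all real $\lambda$.

## 3 THE STEERING PROBLEM

### 3.1 Interaction Protocol

In round $t\in[T]$, the mediator chooses a non-negative steering reward function $R^t$ and each agent $n$ chooses a policy $\pi^{n,t}$. The population density is $\bar\mu^t:=\frac1N\sum_n\mu^{\pi^{n,t}}_{P^*}$. As an average of solutions of (1) for $P^*$, it is itself a solution.

The mediator sees $\bar\mu^t$ and the trajectory $(s^t_h,a^t_h)_{h\in[H]}$ of a uniformly random agent. Given the past and the current policies, $(s^t_h,a^t_h)$ therefore has law $\bar\mu^t_h$. At each *sample* $x^t_h:=(h,s^t_h,a^t_h,\bar\mu^t_h)$ the mediator also sees $r^t_h:=r^*(x^t_h)+\xi^t_h$, where the noise is independent, centered and $\sigma$-sub-Gaussian.

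### 3.2 Behavioral Assumption

**Assumption B.** For every agent $n$, interval $J\subseteq[T]$ and policy $\pi$,

$$\sum_{t\in J}\big\langle r^*(\bar\mu^t)+R^t(\bar\mu^t),\ \mu^\pi_{P^*}-\mu^{\pi^{n,t}}_{P^*}\big\rangle\le\operatorname{AdaReg}(T).$$

Averaging over the agents gives

$$\sum_{t\in J}\big\langle r^*(\bar\mu^t)+R^t(\bar\mu^t),\ \mu^\pi_{P^*}-\bar\mu^t\big\rangle\le\operatorname{AdaReg}(T).\tag{2}$$

Taking $J=\{t\}$ and $\pi=\pi^{n,t}$ in the assumption shows that $\operatorname{AdaReg}(T)\ge0$.

### 3.3 Performance Metrics

**Assumption C.** The mediator's known utility satisfies $|U(\mu)-U(\mu')|\le L_U\|\mu-\mu'\|_1$ for all densities $\mu,\mu'$.

The *steering gap*, and the *steering cost* in excess of the sandboxing reward $r_{\max}\mathbf 1-r^*$, are

$$\Delta_T:=\sum_{t=1}^T\Big(\max_\pi U(\mu^\pi_{P^*})-U(\bar\mu^t)\Big),\qquad C_T:=\sum_{t=1}^T\big\langle R^t(\bar\mu^t)+r^*(\bar\mu^t)-r_{\max}\mathbf 1,\ \bar\mu^t\big\rangle.$$

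## 4 STEERING TOWARDS A FIXED PLAN

A *plan* is a policy $\pi$ together with a kernel $Q$, which may be wrong. We substitute the population density into the equations defining $\mu^\pi_Q$ and measure by how much they fail. Both lemmas of this section are proved in Appx. A.

**Lemma 4.1.** *Let the density $\mu$ satisfy (1) for $P$, and let $(\pi,Q)$ be a plan. Put $e:=(I-W^\pi)\mu$. Put $b_h(s,a):=\|Q_h(\cdot|s,a)-P_h(\cdot|s,a)\|_1$ for $h<H$, and $b_H:=0$. Then*

$$\|\mu-\mu^\pi_Q\|_1\le H\big(\|e\|_1+\langle b,\mu\rangle\big).$$

Both terms on the right are evaluated at $\mu$, which is why no change of measure will be needed. The first is the quantity penalized by the reward of WHH,

$$R_\pi(\mu):=-(I-W^\pi)^\top(I-W^\pi)\mu.$$

**Lemma 4.2.** *For every density $\mu$, policy $\pi$ and kernel $P$, with $e:=(I-W^\pi)\mu$,*

$$\langle R_\pi(\mu),\mu\rangle=-\|e\|_2^2,\qquad\langle R_\pi(\mu),\mu^\pi_P\rangle=0,\qquad\|R_\pi(\mu)\|_\infty\le2\|e\|_2.$$

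## 5 STEERING WITH UNKNOWN TRANSITIONS AND REWARDS

Fix $\delta\in(0,1)$ and exclude trivial cases by assuming $T\ge2$ and $SA\ge2$. Put

$$\iota:=\ln(THSA/\delta)\ge\ln4,\qquad d:=\dim_E(\mathcal R,1/T).$$

**Confidence Set for $P^*$.** Rounds are grouped into episodes, and $k(t)$ is the episode of round $t$. Let $n_k(h,s,a)$ count the visits to $(h,s,a)$ so far in episode $k$. Let $N_k(h,s,a)$ count those in earlier episodes, and put $N_k^+:=\max\{1,N_k\}$. Let $\bar P^k$ be the empirical kernel of the earlier episodes, with zero rows at unvisited triples. Then $\mathcal P^k$ is the set of kernels $Q$ with

$$\|Q_h(\cdot|s,a)-\bar P^k_h(\cdot|s,a)\|_1\le\sqrt{2S\iota/N^+_k(h,s,a)}\quad\text{for all }h<H,\ s,\ a.\tag{3}$$

**Confidence Set for $r^*$.** Write $\|g\|_t^2:=\sum_{\tau<t}\sum_hg(x^\tau_h)^2$. Let $\bar r^t$ minimize $\sum_{\tau<t}\sum_h(f(x^\tau_h)-r^\tau_h)^2$ over $f\in\mathcal R$. The confidence set and its coordinatewise width are

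$$\hat{\mathcal R}^t:=\{f\in\mathcal R:\|f-\bar r^t\|_t^2\le\beta_t\},\qquad w^t(\mu):=\sup_{f,f'\in\hat{\mathcal R}^t}|f(\mu)-f'(\mu)|.\tag{4}$$

We call non-decreasing radii $(\beta_t)$ *valid* if, with probability at least $1-2\delta$, every $\hat{\mathcal R}^t$ contains $r^*$. For $\alpha>0$, let $\mathcal N_\alpha$ be the $\alpha$-covering number of $\mathcal R$ in the sup norm. Lemma B.1 shows that the following radii, and any larger non-decreasing ones, are valid:

$$\beta_t=8\sigma^2\ln(\mathcal N_\alpha/\delta)+2\alpha Ht\Big(r_{\max}+\sqrt{8\sigma^2\ln(4H^2t^2/\delta)}\Big).\tag{5}$$

**Algorithm 1** (WHH). Start with $k=1$ and an arbitrary policy $\pi^1$. In each round $t=1,\dots,T$:

1. Deploy the steering reward
$$R^t(\mu):=R_{\pi^k}(\mu)-\bar r^t(\mu)+w^t(\mu)+\big(r_{\max}+\|R_{\pi^k}(\mu)\|_\infty\big)\mathbf 1.\tag{6}$$
2. Observe the round and update the counts.
3. If $n_k(h,s,a)\ge N_k^+(h,s,a)$ for some triple, *switch*: increase $k$ by one and choose
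$$(\pi^k,Q^k)\in\arg\max_{\pi,\ Q\in\mathcal P^k}U(\mu^\pi_Q).$$

Let $K$ be the number of switches.

**Theorem 5.1.** *Under Assumptions A, B and C, run Algorithm 1 with valid radii, for example (5). Then $K\le HSA\log_2T$, and with probability at least $1-5\delta$,*

$$\Delta_T\le L_U\sqrt{H^3SAT\,(K\operatorname{AdaReg}(T)+D)}+20L_UH^2S\sqrt{AT\iota},$$

$$C_T\le3H\sqrt{T\,(K\operatorname{AdaReg}(T)+D)}+D,$$

*where $D:=16\sqrt{\beta_THdT}+4H\big(1+r_{\max}d+r_{\max}\ln(1/\delta)\big)$.*

This implies Theorem 6.1 of WHH, which has $1-6\delta$, $36H^3$ and $4H$ in place of $1-5\delta$, $20H^2$ and $3H$. They state $D$ as $\tilde O(\sqrt{\beta_THdT})$. The explicit value in their proof has the same four terms as ours, with other absolute constants.

**Proof Sketch.** By optimism and Lemma 4.1, the gap in round $t\ge2$ is at most $L_UH(\|e^t\|_1+\langle b^t,\bar\mu^t\rangle)$. Here $e^t$ and $b^t$ are the policy residual and the transition error of the current plan. By Lemma 4.2, the agents' regret pays for $\|e^t\|_2^2$, up to twice the mean reward width. The cost is bounded by the same residual and width.

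It remains to sum the transition errors and the reward widths. Each exceeds a level $u$ on at most $p+q/u^2$ samples, for suitable $p$ and $q$. Integrating this count over $u$ gives a total of order $\sqrt T$. Appx. B contains the full proof.

**Remark 5.2 (No Intrinsic Reward).** If $r^*=0$ is known, take $\mathcal R=\{0\}$ and $r_{\max}=0$. Then $w^t=0$, so the proof works with $0$ in place of $D$ and uses only the two events concerning transitions. The bounds hold with probability $1-2\delta$, which gives Theorem 5.1 of WHH as well.

**Remark 5.3 (Reading the Original Statement).** We fix four details in the way that the original proof also requires.

1. WHH print the switching test with $N_k$, so any unvisited triple would trigger it in every round. We use $N_k^+$, as Jaksch et al. (2010) do.
2. Their definition of $\dim_E$ omits "for some $u\ge\varepsilon$". Their width bound uses one value of $d$ at all scales above $1/T$, which is Definition 2.1.
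3. Assumption B includes intervals of one round, since their proof applies it to every episode.
4. Their radius is the Russo–Van Roy formula for $t$ samples, whereas $t$ rounds produce $Ht$ samples, as reflected in (5). Their proof uses only the validity of the radii, and Theorem 5.1 covers every valid choice.

## 6 CONCLUSION

The steering guarantee of WHH follows from one residual bound for the optimistic plan and one summation lemma shared by transitions and rewards. Avoiding the change of measure shortens the proof and saves a factor $H$ in the transition term. The argument relies on the linearity of (1), so it does not address density-dependent transitions.

## A PROOFS OF RESULTS IN SECTION 4

**Proof of Lemma 4.1.** Put $\eta:=\mu-\mu^\pi_Q$. Then $\eta_1=e_1$. Subtracting the equations for $\mu^\pi_Q$ from those for $\mu$ gives

$$\eta_{h+1}(s',a')=e_{h+1}(s',a')+\pi_{h+1}(a'|s')\sum_{s,a}\Big[\mu_h(s,a)(P_h-Q_h)(s'|s,a)+\eta_h(s,a)Q_h(s'|s,a)\Big].$$

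Summing absolute values over $(s',a')$ yields

$$\|\eta_{h+1}\|_1\le\|e_{h+1}\|_1+\langle b_h,\mu_h\rangle+\|\eta_h\|_1.$$

Hence $\|\eta_h\|_1\le\|e\|_1+\langle b,\mu\rangle$ for each of the $H$ steps. ∎

**Proof of Lemma 4.2.** For any $\nu$ we have $\langle R_\pi(\mu),\nu\rangle=-\langle e,(I-W^\pi)\nu\rangle$. Taking $\nu=\mu$ and $\nu=\mu^\pi_P$ gives the two identities. The $(h,s,a)$ entry of $R_\pi(\mu)$ is $\sum_{a'}\pi_h(a'|s)e_h(s,a')-e_h(s,a)$, whose absolute value is at most $2\|e\|_\infty\le2\|e\|_2$. ∎

## B PROOF OF THEOREM 5.1

For $t\ge2$, let $b^t$ be the vector $b$ of Lemma 4.1 with $P=P^*$ and $Q=Q^{k(t)}$. Put $b^1:=0$, and abbreviate $w^t:=w^t(\bar\mu^t)$. The entries of $b^t$ lie in $[0,2]$ and those of $w^t$ in $[0,r_{\max}]$. Both vectors are determined before the trajectory of round $t$ is drawn. For any such vectors $c^t$, write $c_{t,h}:=c^t_h(s^t_h,a^t_h)$ for the sampled entries.

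### B.1 The Confidence Sets

**Lemma B.1.** *(a) With probability at least $1-\delta$, every $\mathcal P^k$ contains $P^*$. (b) With probability at least $1-2\delta$, $\|\bar r^t-r^*\|_t^2$ is at most the right side of (5) for all $t$.*

**Proof.** (a) At an unvisited triple, (3) holds for $P^*$ because $1\le\sqrt{2S\iota}$. At a visited triple it is trivial if $S=1$, so let $S\ge2$.

Fix a triple $(h,s,a)$ with $h<H$, a number $n\in[T]$ and signs $v\in\{\pm1\}^S$. Put $\lambda:=\sqrt{2S\iota/n}$. If round $t$ makes one of the first $n$ visits to the triple, let

$$Z_t:=\lambda\big(v(s^t_{h+1})-\langle v,P^*_h(\cdot|s,a)\rangle\big)-\lambda^2/2.$$

Otherwise let $Z_t:=0$. By Hoeffding's lemma and Ville's inequality, $\sum_tZ_t\le S\iota=n\lambda^2/2$ except with probability $\exp(-S\iota)$. If $n$ visits occur, this says that their empirical next-state distribution $\hat p$ satisfies $\langle v,\hat p-P^*_h(\cdot|s,a)\rangle\le\lambda$. Maximizing over $v$ gives (3).

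Since $S\ge2$ and $\exp(-\iota)\le1/4$, the union bound costs at most $THSA\,(2\exp(-\iota))^S\le THSA\exp(-\iota)=\delta$.

(b) Number the samples and noises chronologically as $x_i,\xi_i$, and put $g:=\bar r^t-r^*$. Comparing the squared losses of $\bar r^t$ and $r^*$ gives $\|g\|_t^2\le2\sum_{i\le H(t-1)}\xi_ig(x_i)$. Equivalently,

$$\|g\|_t^2\le\sum_{i\le H(t-1)}\big(4\xi_ig(x_i)-g(x_i)^2\big).\tag{7}$$

This settles the case $\sigma=0$, so let $\sigma>0$. Take a minimal $\alpha$-cover of $\mathcal R$, clipped to $[0,r_{\max}]$. For a member $f$ of the cover and $g':=f-r^*$, the variables

$$Z_i:=\big(4\xi_ig'(x_i)-g'(x_i)^2\big)/(8\sigma^2)$$

satisfy the hypothesis of Ville's inequality, because $\xi_i$ is $\sigma$-sub-Gaussian. So with probability at least $1-\delta$, for all such $g'$ and all $t$, the sum in (7) with $g'$ in place of $g$ is at most $8\sigma^2\ln(\mathcal N_\alpha/\delta)$.

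The sub-Gaussian tail also gives $|\xi_i|\le\sqrt{2\sigma^2\ln(4i^2/\delta)}$ for all $i$, except with probability $\sum_i\delta/(2i^2)\le\delta$. Replacing $g$ by the nearest $g'$ changes the $i$-th summand of (7) by at most $\alpha(4|\xi_i|+2r_{\max})$. Adding these fewer than $Ht$ changes gives (5). ∎

### B.2 Summing the Errors

**Lemma B.2.** *(a) If every $\mathcal P^k$ contains $P^*$, then for all $u>0$,*

$$\#\{(t,h):b_{t,h}>u\}\le16HS^2A\iota/u^2.$$

*(b) For all $u>1/T$,*

$$\#\{(t,h):w_{t,h}>u\}\le Hd+4\beta_Td/u^2.$$

**Proof.** (a) Suppose that $(t,h)$ is the $j$-th visit to its triple, and let $k=k(t)$. The switching rule keeps $n_k\le N_k^+$, so $j\le2N_k^+$. For $t\ge2$, both $Q^k$ and $P^*$ satisfy (3), and therefore

$$b_{t,h}\le2\sqrt{2S\iota/N_k^+}\le4\sqrt{S\iota/j}.$$

Thus $b_{t,h}>u$ forces $j<16S\iota/u^2$. There are $HSA$ triples.

(b) Open $\lfloor4\beta_T/u^2\rfloor+H$ empty lists. We insert the samples with $w_{t,h}>u$ chronologically, keeping every list $u$-independent.

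To insert $x^t_h$, choose $f,f'\in\hat{\mathcal R}^t$ whose difference $g$ satisfies $|g(x^t_h)|>u$. By (4) and the triangle inequality, $\|g\|_t^2\le4\beta_T$. At most $H-1$ lists already contain a sample of round $t$. The other lists, of which there are more than $4\beta_T/u^2$, hold disjoint sets of samples from earlier rounds. On one of them, $g^2$ therefore sums to at most $u^2$. Append $x^t_h$ to that list.

By Definition 2.1, no list ever has more than $d$ entries. ∎

**Lemma B.3.** *Let $c^t\in[0,B]^{HSA}$ be determined before the trajectory of round $t$ is drawn, and let $p,q,u_0\ge0$. With probability at least $1-\delta$, the following implication holds. If $\#\{(t,h):c_{t,h}>u\}\le p+q/u^2$ for all $u>u_0$, then*

$$\sum_{t=1}^T\langle c^t,\bar\mu^t\rangle\le4\sqrt{qHT}+2HTu_0+2Bp+2BH\ln(1/\delta).$$

**Proof.** We may assume $B>0$. The variable $X_t:=\sum_hc_{t,h}/(BH)$ lies in $[0,1]$ and has conditional mean $Y_t:=\langle c^t,\bar\mu^t\rangle/(BH)$. Since $\exp(-x)\le1-x/2$ on $[0,1]$, the conditional mean of $\exp(-X_t)$ is at most $\exp(-Y_t/2)$. Ville's inequality for $Z_t:=Y_t/2-X_t$ gives, with probability at least $1-\delta$,

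$$\sum_t\langle c^t,\bar\mu^t\rangle\le2\sum_{t,h}c_{t,h}+2BH\ln(1/\delta).$$

Now bound the count by $HT$ for $u\le u_0+\sqrt{q/(HT)}$, and by $p+q/u^2$ for larger $u$. This gives

$$\sum_{t,h}c_{t,h}=\int_0^B\#\{(t,h):c_{t,h}>u\}\,du\le HTu_0+Bp+2\sqrt{qHT}.\qquad∎$$

### B.3 Completing the Proof

**Proof for the Number of Switches.** Between consecutive switches triggered by the same triple, its visit count at least doubles. A triple visited $n\ge1$ times thus triggers at most $\log_2(2n)$ switches.

Suppose that $m$ state-action pairs are visited at step $h$. Their counts sum to $T$, so by concavity they trigger at most

$$m\log_2(2T/m)\le\max\{m,2\}\log_2T\le SA\log_2T$$

switches. Hence $K\le HSA\log_2T$. Round 1 always ends with a switch, so $K\ge1$ and rounds $2,\dots,T$ form at most $K$ episodes.

**Bounding the Residuals.** We work on the intersection of four events, which has probability at least $1-5\delta$:

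- every $\mathcal P^k$ contains $P^*$;
- every $\hat{\mathcal R}^t$ contains $r^*$;
- the implication of Lemma B.3 holds for $b^t$ with $(B,p,q,u_0)=(2,\,0,\,16HS^2A\iota,\,0)$;
- it holds for $w^t$ with $(B,p,q,u_0)=(r_{\max},\,Hd,\,4\beta_Td,\,1/T)$.

Lemma B.2 supplies the premises of both implications. Using also $\langle b^t,\bar\mu^t\rangle\le2H$ and $\min\{x,y\}\le\sqrt{xy}$, we obtain

$$\begin{aligned}\sum_t\langle b^t,\bar\mu^t\rangle&\le16HS\sqrt{AT\iota}+\min\{4H\iota,\,2HT\}\le19HS\sqrt{AT\iota},\\ 2\sum_t\langle w^t,\bar\mu^t\rangle&\le D.\end{aligned}\tag{8}$$

Put $e^t:=(I-W^{\pi^{k(t)}})\bar\mu^t$, $G^t:=R_{\pi^{k(t)}}(\bar\mu^t)$ and $z^t:=r^*(\bar\mu^t)-\bar r^t(\bar\mu^t)+w^t$. By (6), and because $r^*$ and $\bar r^t$ both lie in $\hat{\mathcal R}^t$,

$$r^*(\bar\mu^t)+R^t(\bar\mu^t)=G^t+z^t+(r_{\max}+\|G^t\|_\infty)\mathbf 1,\qquad0\le z^t\le2w^t.\tag{9}$$

Pair this with $\mu^{\pi^{k(t)}}_{P^*}-\bar\mu^t$. The multiple of $\mathbf 1$ contributes zero. By Lemma 4.2, $G^t$ contributes $\|e^t\|_2^2$. The vector $z^t$ contributes at least $-2\langle w^t,\bar\mu^t\rangle$. So (2) gives, for every episode $J$,

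$$\sum_{t\in J}\|e^t\|_2^2\le\operatorname{AdaReg}(T)+2\sum_{t\in J}\langle w^t,\bar\mu^t\rangle.\tag{10}$$

Let $E:=K\operatorname{AdaReg}(T)+D$. Summing (10) over episodes and using (8),

$$\sum_{t=2}^T\|e^t\|_2^2\le E,\qquad\sum_{t=1}^T\|e^t\|_2^2\le(K+1)\operatorname{AdaReg}(T)+D\le2E.\tag{11}$$

**Proof for Steering Gap.** Let $t\ge2$ and $k=k(t)$. Since $P^*\in\mathcal P^k$, the choice of the plan and Lemma 4.1 give

$$\max_\pi U(\mu^\pi_{P^*})-U(\bar\mu^t)\le U(\mu^{\pi^k}_{Q^k})-U(\bar\mu^t)\le L_UH\big(\|e^t\|_1+\langle b^t,\bar\mu^t\rangle\big).$$

By Cauchy–Schwarz and (11), $\sum_{t\ge2}\|e^t\|_1\le\sqrt{HSAT\,E}$. Round 1 contributes at most $2HL_U\le L_UH^2S\sqrt{AT\iota}$. Together with (8),

$$\Delta_T\le L_U\sqrt{H^3SAT\,E}+20L_UH^2S\sqrt{AT\iota}.$$

**Proof for Steering Cost.** By (9) and Lemma 4.2, the $t$-th summand of $C_T$ is

$$-\|e^t\|_2^2+\langle z^t,\bar\mu^t\rangle+H\|G^t\|_\infty\le2\langle w^t,\bar\mu^t\rangle+2H\|e^t\|_2.$$

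By (8), (11) and Cauchy–Schwarz,

$$C_T\le D+2H\sqrt{2TE}\le D+3H\sqrt{TE}.\qquad∎$$
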